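# Equivalence of Simultaneous and Marginal Predictive Classifiers under Misspecified Partition Exchangeable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous and marginal predictive classifiers are compared when the model is an arbitrary exchangeable random partition and the data come from an arbitrary paintbox, unrelated to the model. With randomly sampled training labels, the ratio of the two predictive probabilities tends to one in probability whenever the one-step Kullback–Leibler risk after $m$ training items is $o(\log m)$. The risk may thus diverge, and the order $\log m$ is sharp. The worst-case probability of a training sample on which the classifiers differ appreciably, for plausible test data, has exact order $\sqrt{\log m/m}$. Under de Finetti exchangeability on $2r$ letters, $r\le m$, the exact order is $\sqrt{r/m}$, and bounded risk does not imply equivalence.

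**Key words**: Supervised classification; Partition exchangeability; Misspecification; Paintbox; Sperner inequality

## 1 Background

A simultaneous predictive classifier scores all test items jointly, while the cheaper marginal classifier scores each item against the training data alone. For Dirichlet-multinomial models the two agree in the limit of infinite training data [1]. When the possible species are not known in advance, Kingman's partition exchangeability [2] is the natural replacement for that of de Finetti. Corander, Cui and Koski [3] found that the classifiers need not coincide in this setting. Amiryousefi [4] then obtained their equivalence for data generated by a paintbox, and [5] examined it numerically. All three papers compute with the Ewens sampling formula. That formula is only one partition exchangeable model, since every prior on paintboxes gives another. This raises the question of whether the equivalence is due to the Ewens formula or to partition exchangeability itself.

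The explanation offered in [4] is that the true frequencies are eventually learned. For a general prior this need not happen, and a misspecified posterior may move between distant parameter values forever [6]. Among finitely many regular wrong models, the posterior is known to select one at random [7, 8]. General decoupling results for high-dimensional posteriors, such as [9], assume a correct prior. We know of no result covering arbitrary partition models and arbitrary paintboxes.

We show that learning the truth is unnecessary. Guessing uniformly among the observed species and "new" has risk at most $\log(m+1)$, and any partition exchangeable model whose risk is of smaller order has equivalent classifiers (Theorem 9). We also find the exact worst-case rate, for which an unbounded set of unnamed species behaves like $\log m$ named letters (Theorems 8 and 10).

Several ideas are borrowed. That convexity and random fluctuations select a single state is familiar from random-field systems [10]. Our discrete version counts chains, as in Erdős's treatment of the Littlewood–Offord problem [11]. Rare species are handled by the Good–Turing identity [12], and the lower bounds use the invariance of Ruelle's Poisson weights [13]. Section 2 defines the classifiers, and Section 3 gives the lemmas followed by the theorems.

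## 2 Supervised predictive classifiers

A *paintbox* is a nonnegative sequence $\mathbf p=(p_1,p_2,\ldots)$ with $p_0=1-\sum_{j\ge1}p_j\ge0$. A draw from it equals the *atom* $j$ with probability $p_j$, and is uniform on $(0,1)$ with probability $p_0$. Distinct values are distinct species.

There are $k\ge2$ classes. Each of $m$ training items independently belongs to class $c$ with a fixed probability $\omega_c\in(0,1)$. There are also $n$ test items, with labeling $S$. Given the labels, all features are independent, and those in class $c$ are drawn from a paintbox $\mathbf p^{(c)}$. The training and test features in class $c$ are $\mathbf z^{(c)}$ and $\mathbf x^{(c)}$. The symbols $\mathbb P$ and $\mathbb E$ refer to the data.

### 2.1 Predictive classifiers under a general partition model

A *model* is the law of an exchangeable random partition of $\mathbb N$. For a sample $\mathbf z$, let $\pi(\mathbf z)$ be the model probability of the partition of its items into species. With a model $\pi_c$ for each class, the simultaneous and marginal predictive probabilities are

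$$
\mathcal S=\prod_{c=1}^k\frac{\pi_c(\mathbf z^{(c)},\mathbf x^{(c)})}{\pi_c(\mathbf z^{(c)})},\qquad
\mathcal M=\prod_{c=1}^k\prod_{i:S_i=c}\frac{\pi_c(\mathbf z^{(c)},x_i)}{\pi_c(\mathbf z^{(c)})}.
$$

Normalizing over labelings gives the two classifiers. In [4], $\pi$ carries an additional combinatorial factor, which is treated after Theorem 9.

The ratio $\mathcal S/\mathcal M$ factorizes over classes. Except in Theorem 9, we therefore consider one class and drop the index $c$. Its training sample $\mathbf z$ has size $s\sim\mathrm{Bin}(m,\omega)$, and its test items are $x_1,\ldots,x_n$. Let $N_x$ be the count of the value $x$ in $\mathbf z$, and let $\rho_t$ be the number of species with count $t\ge1$.

### 2.2 Predictive classifiers under misspecification

Given $\mathbf z$, the possible *outcomes* of a further item are the observed species and the single outcome "new". Let $p(x|\mathbf z)$ be the true probability of the outcome containing $x$. Its model probability is

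$$
\hat q(x|\mathbf z)=\pi(\mathbf z,x)/\pi(\mathbf z),
$$

taken to be zero if $\pi(\mathbf z)=0$. We abbreviate it to $\hat q_x$.

**Definition 1 (Plausibility, discrepancy and risk).** A test item $x$ is *$\varepsilon$-plausible* for $\mathbf z$ if $\hat q(x|\mathbf z)\ge\varepsilon p(x|\mathbf z)$. The *discrepancy* of $\mathbf z$ is

$$
\Delta_{n,\varepsilon}(\mathbf z)=\mathbb P\big(x_1,\ldots,x_n\text{ are }\varepsilon\text{-plausible and }|\mathcal S/\mathcal M-1|>\varepsilon\ \big|\ \mathbf z\big).
$$

The *risk* is $\mathrm{KL}_m=\mathbb E\log\{p(x_1|\mathbf z)/\hat q(x_1|\mathbf z)\}\in[0,\infty]$.

For two test items $x,y$, the ratio $\mathcal S/\mathcal M$ equals

$$
R_{\mathbf z}(x,y)=\hat q(y|\mathbf z,x)/\hat q(y|\mathbf z).
$$

## 3 Asymptotic equivalence

### 3.1 Posterior frequencies along chains of samples

Suppose $\pi(\mathbf z)>0$. Under the model conditioned on $\mathbf z$, the outcomes of later items form an infinite exchangeable sequence on a finite set. Its de Finetti measure $\mathsf P_{\mathbf z}$ is the posterior law of a probability vector $q$ indexed by outcomes, with $\mathsf E_{\mathbf z}q_x=\hat q_x$. This law is invariant under interchanging observed species with equal counts.

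Let $\mathbf z+h$ be obtained by adding $h_x\ge0$ copies of each observed species $x$, and put $q^h=\prod_xq_x^{h_x}$. Then

$$
\frac{\pi(\mathbf z+h)}{\pi(\mathbf z)}=\mathsf E_{\mathbf z}q^h,\qquad
\mathsf P_{\mathbf z+h}(dq)=\frac{q^h\,\mathsf P_{\mathbf z}(dq)}{\mathsf E_{\mathbf z}q^h},\tag{1}
$$

the latter provided the denominator is positive.

For an observed $x$ with $\hat q_x>0$, put $W_x=q_x/\hat q_x$. We measure the uncertainty about $q_x$ by $\kappa_x=\mathsf E_{\mathbf z}[W_x\log W_x]\in[0,\infty)$. By Jensen's inequality and (1),

$$
\log\hat q(x|\mathbf z,x)\ \ge\ \mathsf E_{\mathbf z,x}\log q_x=\log\hat q_x+\kappa_x.\tag{2}
$$

**Lemma 2 (Ordering).** *If $1\le N_x\le N_y$, then $q_y$ is stochastically at least $q_x$ under $\mathsf P_{\mathbf z}$. In particular $\hat q_x\le\hat q_y$.*

**Proof.** Remove $g=N_y-N_x$ copies of $y$ to obtain $\mathbf z'$, whose posterior is symmetric in $q_x,q_y$. For bounded nondecreasing $f$,

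$$
2\mathsf E_{\mathbf z'}\big[q_y^g(f(q_y)-f(q_x))\big]=\mathsf E_{\mathbf z'}\big[(q_y^g-q_x^g)(f(q_y)-f(q_x))\big]\ge0.
$$

Now apply (1). ∎

The next lemma is the main use of partition exchangeability. Uncertainty about one species forces a gain in predictive probability when items are added to more frequent species, however these items are distributed.

**Lemma 3 (Persistent gain).** *Let $a$ be observed, with $\hat q_a>0$. Let $h$ be supported on species $x$ with $N_x>N_a$, and suppose $\ell=\sum_xh_x\ge2$. Then*

$$
\max_{x:h_x>0}\log\hat q(x|\mathbf z+h)\ \ge\ \log\hat q_a+\kappa_a/2,
$$

*where $\hat q_a$ and $\kappa_a$ are evaluated at $\mathbf z$.*

**Proof.** Lemma 2 for the sample $(\mathbf z,a)$ and the equality in (2) give $\mathsf E_{\mathbf z,a}\log q_x\ge\log\hat q_a+\kappa_a$ whenever $h_x>0$. Also $\mathsf E_{\mathbf z,a}\log W_a=\kappa_a$. By Jensen's inequality,

$$
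\log\mathsf E_{\mathbf z}q^h\ \ge\ \log\mathsf E_{\mathbf z,a}[q^h/W_a]\ \ge\ \ell\log\hat q_a+(\ell-1)\kappa_a.
$$

In particular $\pi(\mathbf z+h)>0$. The relative entropy of $\mathsf P_{\mathbf z+h}$ with respect to $\mathsf P_{\mathbf z}$ is nonnegative, so

$$
\log\mathsf E_{\mathbf z}q^h\ \le\ \mathsf E_{\mathbf z+h}\log q^h\ \le\ \sum_xh_x\log\hat q(x|\mathbf z+h).
$$

Combine the two displays and divide by $\ell$. ∎

We need two published facts about log-concave laws on the integers. This class contains the Poisson laws restricted to intervals and is closed under convolution. First, by [14, Theorem 1.1], a log-concave $X$ satisfies

$$
(1+12\operatorname{Var}X)^{-1/2}\le\max_t\mathbb P(X=t)\le(\operatorname{Var}X)^{-1/2}.\tag{3}
$$

Second, by Efron's theorem [15], the law of a vector of independent log-concave variables given their sum is stochastically nondecreasing in that sum, for the coordinatewise order. A *chain* is a set totally ordered by this order. The following consequence is a standard type of Sperner inequality.

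**Lemma 4 (Sets without long chains).** *Let $X\in\mathbb Z_{\ge0}^d$ have independent log-concave coordinates whose variances sum to $V>0$. If every chain in $\mathcal A$ has at most $b$ points, then $\mathbb P(X\in\mathcal A)\le b/\sqrt V$.*

**Proof.** Let $\Sigma$ be the sum of the coordinates. Stochastically ordered laws have an ordered coupling [16]. Hence there are vectors $X^{(t)}$, increasing in $t$, distributed as $X$ given $\Sigma=t$. They are distinct and form a chain, so $\sum_t\mathbb P(X\in\mathcal A\mid\Sigma=t)\le b$. By (3), $\mathbb P(\Sigma=t)\le V^{-1/2}$ for all $t$. ∎

### 3.2 Frequent and rare species

In this subsection only, the sample size $s$ is Poisson with mean $u\ge2$. The atom counts $N_j$ are then independent Poisson variables with means $\lambda_j=up_j$. Fix $\delta\in(0,1/2]$ and put

$$
\gamma=\sqrt{\frac{\log u}{u}},\quad \kappa=\frac{\delta^6}{2},\quad H=\log\frac2{\delta^2},\quad L=2+\frac{4H}{\kappa},\quad \beta=\frac{\delta}{16L},\quad \Lambda=\frac8{\beta^2}.
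$$

The letter $C$ denotes constants bounded by an absolute power of $1/\delta$. Call an observed atom $j$ *undecided* if

$$
\delta p_j\le\hat q_j\le p_j/\delta\quad\text{and}\quad\kappa_j\ge\kappa.
$$

**Lemma 5 (Frequent species).** *The total true mass $U$ of undecided atoms with $\lambda_j\ge\Lambda$ satisfies $\mathbb E(U-\delta)_+\le C\gamma$.*

**Proof.** Divide the atoms with $\lambda_j\ge\Lambda$ into blocks $B=\{j:\lambda\le\lambda_j<2\lambda\}$, where $\lambda=\Lambda,2\Lambda,4\Lambda,\ldots$. At most $\log_2u$ blocks are nonempty. For a given block, let $K$ be its cardinality, $w$ its mass and $U_B$ its undecided mass. For undecided $j\in B$, the number $\log\hat q_j$ lies in a fixed interval of length $H$. Put $K^*=8\beta^{-2}\log u$.

*Blocks with $K<K^*$.* Fix the whole sample except $N_j$. By (1) and the log-convexity of moments, $\hat q_j$ is nondecreasing in $N_j\ge1$ once it is positive. By (2), its logarithm rises by at least $\kappa$ after each value of $N_j$ at which $j$ is undecided. There are thus at most $L$ such values, and (3) gives

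$$
\mathbb P(j\text{ is undecided})\le L/\sqrt{\lambda_j}.\tag{4}
$$

With $v=\lambda/u$ we have $K\le1/v$, so $\mathbb EU_B\le L\sqrt{2v/u}\,\min(K^*,1/v)$. These bounds decrease geometrically on both sides of $v=1/K^*$. Their sum is $O(L\sqrt{K^*/u})\le C\gamma$.

*Blocks with $K\ge K^*$.* Each count in $B$ takes any given value with probability at most $\lambda^{-1/2}\le\beta$. We can therefore cut $\mathbb Z_{\ge0}$ into at most $1/\beta$ consecutive deterministic intervals $J_1,J_2,\ldots$ such that each *bin*

$$
I_l=\{j\in B:N_j\in J_l\}
$$

has expected size between $\beta K$ and $3\beta K$.

Call $j\in I_l$ *regular* if $\mathbb P(N_j\in J_l)\ge\beta/2$. Each bin has at least $\beta K/2$ regular members in expectation. Let $\mathcal G$ be the event that every bin has at most $4\beta K$ members and at least $\beta K/4$ regular members. By Hoeffding's inequality,

$$
\mathbb P(\mathcal G^c)\le2\beta^{-1}e^{-\beta^2K/8}\le2/(\beta u).
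$$

On $\mathcal G$, every bin is nonempty and has mass at most $8\beta w$.

Work on $\mathcal G$, and for $l\ge2$ put $G_l=\max_{x\in I_l}\log\hat q_x$. Call $I_l$ *critical* if $I_{l-1}$ contains an undecided $a$ with

$$
G_l\le\log\hat q_a+\kappa/4.\tag{5}
$$

Suppose $I_l$ contains an undecided $a$ and $I_{l+1}$ is not critical. By Lemma 2, every $x$ in a bin of index at least $l+2$ then has $\log\hat q_x\ge G_{l+1}>\log\hat q_a+\kappa/4$. So there are at most $1+4H/\kappa=L-1$ such indices $l$ of each parity. Allowing also for the last bin, and using $2L\cdot8\beta=\delta$, we obtain

$$
U_B\le\delta w+8\beta w\cdot\#\{\text{critical bins}\}\qquad\text{on }\mathcal G.\tag{6}
$$

Now fix $l\ge2$. Condition on the bin of every member of $B$, with $\mathcal G$ occurring, and on the whole sample outside $I_l$. The counts in $I_l$ are independent Poisson variables restricted to $J_l$. For a regular member the largest point probability is at most $2/(\beta\sqrt\lambda)$. By (3) and $\lambda\ge\Lambda$, its variance is at least $\beta^2\lambda/96$. The variances therefore sum to

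$$
V\ge\beta^3K\lambda/384\ge\beta^3uw/768.
$$

Let $\mathcal A$ be the set of count vectors in $J_l^{I_l}$ for which $I_l$ is critical. If $N\le N'$ belong to $\mathcal A$ and their sums differ by at least two, Lemma 3 and (5) give

$$
G_l(N')\ge G_l(N)+\kappa/4.
$$

By Lemma 2 and (5), $G_l$ stays in an interval of length $H+\kappa/4$ on $\mathcal A$. Taking every second point of a chain shows that chains in $\mathcal A$ have at most $2L$ points. By Lemma 4, $I_l$ is critical with conditional probability at most $C/\sqrt{uw}$.

Together with (6) and the bound on $\mathbb P(\mathcal G^c)$, this gives $\mathbb E(U_B-\delta w)_+\le C\sqrt{w/u}$. Finally, $\sum_Bw\le1$, and $\sum_B\sqrt w\le\sqrt{\log_2u}$ by the Cauchy–Schwarz inequality. ∎

The frequency of a rare species need not concentrate, so rare species are pooled by count. For $t\ge0$, let $P_t$ be the true mass of $\{x:N_x=t\}$. Let $Q_t$ be the sum of $q_x$ over outcomes with count $t$, where "new" has count zero. Put

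$$
\hat Q_t=\mathsf E_{\mathbf z}Q_t,\qquad Y_t=P_t\operatorname{Var}_{\mathbf z}(Q_t)/\hat Q_t.
$$

We set $\hat Q_t=0$ if $\pi(\mathbf z)=0$, and $Y_t=0$ if $\hat Q_t=0$.

Suppose $N_x=t$ and $\hat q_x>0$. Given $(\mathbf z,x)$, the model probability that the next item has count $t'$ in $\mathbf z$ is

$$
\mathsf E_{\mathbf z}[Q_tQ_{t'}]/\hat Q_t.\tag{7}
$$

For $t=0$ this follows from the definition of $\mathsf P_{\mathbf z}$. For $t\ge1$, average $\mathsf E_{\mathbf z}[q_xQ_{t'}]/\hat q_x$ over the interchangeable species of count $t$. The same symmetry, applied to $(\mathbf z,x)$, gives

$$
\hat q(x|\mathbf z,x)\le1/(\rho_{t+1}+1).\tag{8}
$$

**Lemma 6 (Rare species).** *For every $t\ge0$,*

$$
\mathbb E\frac{P_t}{\rho_{t+1}+1}\le\frac{t+1}u,\qquad \mathbb EY_t\le\sqrt{\frac{t+1}u}+\frac{t+1}u.
$$

**Proof.** When $P_t>0$, let $\mathbf z^+$ be obtained by adding an item of count $t$. For a bounded function $f$ of $(\rho_1,\rho_2,\ldots)$,

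$$
u\,\mathbb E[P_tf(\mathbf z^+)]=(t+1)\,\mathbb E[\rho_{t+1}f(\mathbf z)].\tag{9}
$$

To see this, condition on the other counts, use $\lambda_j\mathbb P(N_j=t)=(t+1)\mathbb P(N_j=t+1)$, and sum over $j$. For $t=0$, add the corresponding Poisson identity for the number of continuous draws. Taking $f=1/\max(1,\rho_{t+1})$ proves the first claim.

The variable $(t+1)\rho_{t+1}-uP_t$ is a sum of independent centered terms. Atom $j$ contributes variance $(t+1)\lambda_j\mathbb P(N_j\in\{t,t+1\})$, and for $t=0$ the continuous draws contribute $up_0$. The total variance is at most $(t+1)u$. Hence (9) with $f=\hat Q_t\in[0,1]$ gives

$$
\mathbb E\big[P_t\big(\hat Q_t(\mathbf z^+)-\hat Q_t(\mathbf z)\big)\big]\le\sqrt{(t+1)/u}.
$$

By (7) and (8), the integrand is at least $Y_t-P_t/(\rho_{t+1}+1)$. This also holds when $\hat Q_t=0$, since the integrand is then zero. The second claim follows. ∎

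**Lemma 7 (Two test items).** $\ \mathbb E(\Delta_{2,\delta}-5\delta)_+\le C\gamma$.

**Proof.** Put $t_0=\lceil\Lambda/\delta\rceil$ and call $x$ *rare* if $N_x<t_0$. Let $p^*$ be the largest mass of a rare atom, or zero if there is none. Since $\lambda_j\mathbb P(N_j<t_0)\le t_0$,

$$
\mathbb E(p^*)^2\le\sum_jp_j^2\,\mathbb P(N_j<t_0)\le t_0/u.\tag{10}
$$

For a $\delta$-plausible first test item $x$, put

$$
d(x)=\sum_y|\hat q(y|\mathbf z,x)-\hat q(y|\mathbf z)|.
$$

Here $y$ runs over the observed species and one value that is new for $(\mathbf z,x)$, and the term $y=x$ is omitted if $x$ is rare. Given $\mathbf z$ and $x$, Markov's inequality shows that the second item $y$ is $\delta$-plausible with $|R_{\mathbf z}(x,y)-1|>\delta$ with probability at most

$$
p^*+\min\{1,\delta^{-2}d(x)\}.
$$

We integrate the second term over plausible $x$.

If $x$ is not rare, then (1) and Pinsker's inequality give

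$$
d(x)=\sum_y\big|\mathsf E_{\mathbf z}[(W_x-1)q_y]\big|\le\mathsf E_{\mathbf z}|W_x-1|\le\sqrt{2\kappa_x}.
$$

There are at most $s/t_0$ such atoms, so those with $\lambda_x<\Lambda$ have mass at most $\delta s/u$. Those with $\hat q_x>p_x/\delta$ have mass at most $\delta$. Each remaining plausible atom is either counted in $U$ or has $\kappa_x<\kappa$, and then $\delta^{-2}d(x)\le\delta$. Items that are not rare thus contribute at most

$$
\delta s/u+2\delta+U.\tag{11}
$$

Now let $x$ be rare, with count $t$. The differences in $d(x)$ are equal for values $y$ with equal counts. We may therefore sum them by count before taking absolute values. Since $\sum_{t'}|\operatorname{Cov}_{\mathbf z}(Q_t,Q_{t'})|\le\mathsf E_{\mathbf z}|Q_t-\hat Q_t|$, equations (7) and (8) give

$$
d(x)\le\frac{\sqrt{\operatorname{Var}_{\mathbf z}Q_t}}{\hat Q_t}+\frac1{\rho_{t+1}+1}+\hat q_x\,\mathbf 1\{t\ge1\}.
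$$

The plausible values of count $t$ have mass at most $\min(P_t,\hat Q_t/\delta)\le(P_t\hat Q_t/\delta)^{1/2}$. The last term integrates over all rare values to at most $p^*$. Rare items thus contribute at most

$$
\delta^{-5/2}\sum_{t<t_0}\sqrt{Y_t}+\delta^{-2}\sum_{t<t_0}\frac{P_t}{\rho_{t+1}+1}+\delta^{-2}p^*.\tag{12}
$$

The first term of (12) is at most $\delta+\delta^{-6}t_0\sum_{t<t_0}Y_t$. Add $p^*$, (11) and (12), and use Lemmas 5 and 6, the bound (10), and $\mathbb E|s/u-1|\le u^{-1/2}$. ∎

### 3.3 Convergence of simultaneous and marginal classifiers

We return to $s\sim\mathrm{Bin}(m,\omega)$. The first theorem places no condition on the model or the paintbox.

**Theorem 8 (Uniform bound on the discrepancy).** *There are an absolute constant $A\ge1$ and a constant $C_\omega$ such that, for every model, every paintbox, all $m,n\ge2$ and all $\varepsilon\in(0,1/2]$,*

$$
\mathbb P\big(\Delta_{n,\varepsilon}(\mathbf z)>\varepsilon\big)\le C_\omega\left(\frac n\varepsilon\right)^{A}\sqrt{\frac{\log m}{m}}.
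$$

**Proof.** Put $u_0=\omega m$. We may assume $n^2\le u_0$, since otherwise the bound is trivial for a suitable $C_\omega$. Let $\delta=\varepsilon/(5n^2)$ and $\mathbf z_j=(\mathbf z,x_1,\ldots,x_j)$. For $1\le j<i\le n$, let $F_{ji}$ be the event that $x_j,x_i$ are $\delta$-plausible for $\mathbf z_{j-1}$ and $|R_{\mathbf z_{j-1}}(x_j,x_i)-1|>\delta$.

Suppose that all test items are $\varepsilon$-plausible for $\mathbf z$ and that no $F_{ji}$ occurs. Enlarging the sample only refines the outcomes, so $p(x_i|\mathbf z_{j-1})\le p(x_i|\mathbf z)$. Induction on $j$ then gives, for $i\ge j$,

$$
\hat q(x_i|\mathbf z_{j-1})\ge(1-\delta)^{j-1}\varepsilon\,p(x_i|\mathbf z)\ge\delta\,p(x_i|\mathbf z_{j-1}).
$$

Thus every factor in the telescoping product

$$
\mathcal S/\mathcal M=\prod_{j<i}R_{\mathbf z_{j-1}}(x_j,x_i)
$$

is within $\delta$ of one, and $|\mathcal S/\mathcal M-1|\le\varepsilon$. Consequently

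$$
\Delta_{n,\varepsilon}(\mathbf z)\le\sum_{j<i}\mathbb P(F_{ji}\mid\mathbf z)\le\frac\varepsilon2+\sum_{j<i}\mathbb E\big[(\Delta_{2,\delta}(\mathbf z_{j-1})-5\delta)_+\ \big|\ \mathbf z\big].\tag{13}
$$

It remains to compare the size of $\mathbf z_j$ with a Poisson variable. Write $f_u$ for the Poisson probability function with mean $u$. By (3) and $f_m(m)\ge1/(e\sqrt m)$,

$$
\mathbb P(s=t)=\frac{f_{u_0}(t)f_{m-u_0}(m-t)}{f_m(m)}\le\frac{e}{\sqrt{1-\omega}}\,f_{u_0}(t).
$$

For $0\le j\le n$ and $u=u_0e^{j/u_0}\in[u_0,eu_0]$,

$$
f_{u_0}(t-j)\le(t/u_0)^jf_{u_0}(t)\le e^{j(t-u_0)/u_0}f_{u_0}(t)=e^{u-u_0-j}f_u(t)\le e\,f_u(t),
$$

because $u-u_0-j\le j^2/u_0\le1$. The law of $\mathbf z_j$ is therefore at most $e^2(1-\omega)^{-1/2}$ times that of a sample of Poisson size with mean $u$. Apply Lemma 7 and Markov's inequality to (13). ∎

**Theorem 9 (Asymptotic equivalence under misspecification).** *Fix $n$, $k$ and the class probabilities. The models and paintboxes may depend on $m$.*

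*(i) If $\mathrm{KL}_m=o(\log m)$ in every class, then $\mathcal S/\mathcal M\to1$ in probability.*

*(ii) If, in addition, the feature laws satisfy $\mathbf p^{(c')}\le b\,\mathbf p^{(c)}$ as measures for all $c,c'$ and a fixed $b$, then the same holds for every labeling. The total variation distance between the two classifiers' distributions on labelings then tends to zero in probability.*

*(iii) Statement (i) is false with $O(\log m)$ in place of $o(\log m)$, even for a fixed model and a fixed paintbox.*

**Proof.** (i) Consider one class. The negative part of $\log\{p(x_1|\mathbf z)/\hat q(x_1|\mathbf z)\}$ has expectation at most $\mathbb E[\hat q/p]\le1$. Hence a test item fails to be $\varepsilon$-plausible with probability at most $(\mathrm{KL}_m+1)/\log(1/\varepsilon)$. Take $\varepsilon=m^{-1/(4A)}$. By Theorem 8, for large $m$, the probability that the ratio is undefined or differs from one by more than $\varepsilon$ is at most

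$$
\varepsilon+C_\omega n^Am^{-1/4}\sqrt{\log m}+4An\,\frac{\mathrm{KL}_m+1}{\log m}\longrightarrow0.
$$

Now multiply over the classes.

(ii) The true law of the test features is at most $b^n$ times their law under any other labeling. So (i) applies to each of the $k^n$ labelings. The two normalizing sums then also have ratio tending to one.

(iii) Let $p_0=1$, so that all items are distinct. Let the model choose an even $K\ge2$ with probability proportional to $(K!)^{-2}$, and then use $K$ equally likely species. The model probability of $s$ distinct items is

$$
\pi_s\propto\sum_{K\ge\max(s,2),\ K\text{ even}}\frac1{K!\,(K-s)!\,K^s}.
$$

Successive terms have ratio at most $s^{-2}$, so the first term dominates. Therefore $\pi_{s+1}/\pi_s\sim s^{-1}$ for odd $s$, and $\pi_{s+1}/\pi_s\sim e^{-2}s^{-3}$ for even $s$. The risk is at most $3\log m+O(1)$. For two test items in this class, $\mathcal S/\mathcal M=\pi_{s+2}\pi_s/\pi_{s+1}^2$ has order $s^2$ or $s^{-2}$. ∎

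The risk condition can often be checked without knowing the paintbox. Suppose that, for some $\eta>0$, the model always gives probability at least $\eta N_x/(s+1)$ to an observed species $x$, and at least $\eta(\rho_1+1)/(s+1)$ to "new". Given $s$,

$$
\mathbb E\frac{p(x_1|\mathbf z)}{\hat q(x_1|\mathbf z)}\le\frac{s+1}\eta\Big(\sum_jp_j^2\,\mathbb E\frac2{N_j+1}+\mathbb E\frac{P_0}{\rho_1+1}\Big)\le\frac3\eta.
$$

Here $\mathbb E(N_j+1)^{-1}\le1/((s+1)p_j)$, and the last expectation is at most $1/(s+1)$ by symmetry among $s+1$ items. Thus $\mathrm{KL}_m\le\log(3/\eta)$ for every paintbox. This covers, for example, all mixtures of Pitman–Yor models with discount and concentration in a compact subset of $(0,1)\times(0,\infty)$.

For fixed paintboxes, (i) also holds in the convention of [4], where $\pi(\mathbf z)$ is multiplied by $s!/\prod_t(t!^{\rho_t}\rho_t!)$. With probability tending to one, each test item is either a continuous draw or an atom whose count differs from all other counts by more than $n$. This follows from uniform convergence of the empirical frequencies and the central limit theorem for differences of counts. Adding such an item multiplies the extra factor by $(s+1)/(\rho_1+1)$ or $(s+1)/(N_x+1)$, respectively. The counts involved tend to infinity and change by at most $n$, so the effect on $\mathcal S/\mathcal M$ vanishes.

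Randomness of the class sizes cannot be dropped from Theorems 8 and 9. Let $s\ge2$ be deterministic and $\mathbf p=(1,0,\ldots)$. Give the paintboxes $(1,0,\ldots)$ and $(\tfrac12,0,\ldots)$ prior odds $2^{-s}:1$. Their posterior weights are equal. The risk is $\log(4/3)$, and yet $\mathcal S/\mathcal M=10/9$ for two test items.

### 3.4 Exact rates under the two types of exchangeability

A *de Finetti model* is a prior on probability vectors $q$ over a finite alphabet of named letters. Each letter is an outcome, $\hat q(x|\mathbf z)$ is the posterior mean of $q_x$, and Definition 1 applies unchanged.

**Theorem 10 (Worst-case rates).** *Let $n=2$ and $\varepsilon=1/100$. Consider the supremum of $\mathbb P(\Delta_{2,\varepsilon}>\varepsilon)$ over models and true distributions. Up to constant factors depending only on $\omega$, it equals*

*(i) $\sqrt{r/m}$ for de Finetti models on $2r$ letters, where $1\le r\le m$;*

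*(ii) $\sqrt{\log m/m}$ for partition exchangeable models, for all large $m$.*

*The lower bound in (i) is attained with $\mathrm{KL}_m\le\log2$. Taking $r=m$ shows that Theorem 9(i) fails for de Finetti models.*

**Proof.** *Upper bounds.* For (ii), use Theorem 8. For (i), take $\delta=\varepsilon/4$ and a Poisson sample size with mean $u=\omega m$. The bounds (4) and $d(x)\le\sqrt{2\kappa_x}$ did not use symmetry between species, and they now hold for all letters, observed or not. As in Lemma 7,

$$
\Delta_{2,\varepsilon}\le\Delta_{2,\delta}\le2\delta+U',
$$

where $U'$ is the mass of all undecided letters. By (4), $\mathbb EU'\le L\sum_j\sqrt{p_j/u}\le L\sqrt{2r/u}$. Conclude by Markov's inequality and the Poisson comparison in Theorem 8.

*Lower bound in (i).* Name the letters $(g,\pm)$ for $1\le g\le r$, and let the true law be uniform. For $\sigma\in\{-1,1\}^r$, put

$$
q^\sigma(g,\pm)=\frac{1\pm\sigma_g/2}{2r}.
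$$

Under any prior on these vectors, all items are $\tfrac12$-plausible and the risk is at most $\log2$. For $x=(g,\pm)$ and $y=(g',\pm)$,

$$
|R_{\mathbf z}(x,y)-1|=\frac{|\operatorname{Cov}_{\mathbf z}(q_x,q_y)|}{\hat q_x\hat q_y}\ge\frac19\,|\operatorname{Cov}_{\mathbf z}(\sigma_g,\sigma_{g'})|.\tag{14}
$$

We choose the prior at random, independently of the data. Let $\alpha=\tfrac12\sqrt{r/m}\le\tfrac12$. Take a unit-rate Poisson process $(\Gamma_i)$ on $(0,\infty)$ with independent uniform marks $\sigma^i$. Give $\sigma^i$ prior weight proportional to $\Gamma_i^{-1/\alpha}$. These weights are almost surely summable.

Put $D_g=N_{(g,+)}-N_{(g,-)}$. The likelihood is $\mathcal L(\sigma)\propto3^{\sum_g\sigma_gD_g/2}$, which we normalize so that $\mathcal L^\alpha$ has uniform average one. The posterior weights are proportional to $(\Gamma_i\mathcal L(\sigma^i)^{-\alpha})^{-1/\alpha}$.

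Given $\mathbf z$, apply the Poisson mapping theorem to $(t,\sigma)\mapsto(t\mathcal L(\sigma)^{-\alpha},\sigma)$. The image is a unit-rate process $\Gamma_1'<\Gamma_2'<\cdots$ with independent marks $\tau^i$ of law $2^{-r}\mathcal L^\alpha$. In particular, $(\Gamma'_i)$ is independent of the pair $(\mathbf z,(\tau^i))$. The posterior gives $\tau^i$ weight $v_i\propto(\Gamma_i')^{-1/\alpha}$.

Given $\mathbf z$, the odds of $\tau^i_g=1$ are $3^{\alpha D_g}$. Since $\mathbb ED_g^2\le m/r$, we have $\alpha|D_g|\le1$ with probability at least $3/4$. In that case $\tau^1_g\ne\tau^2_g$ with conditional probability at least $3/8$. The expected fraction of coordinates on which $\tau^1,\tau^2$ differ is thus at least $9/32$. This fraction is therefore at least $1/8$ with probability at least $5/32$.

Next consider the independent event

$$
\Gamma_1'\in[0.01,0.02],\qquad\Gamma_2'\le2^\alpha\Gamma_1',\qquad\Gamma_3'>1,\qquad\sum_{i:\Gamma_i'>1}(\Gamma_i')^{-2}\le2.
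$$

The last sum has mean one, so this event has probability at least

$$
\frac1{2e}\int_{0.01}^{0.02}(2^\alpha-1)\,t\,dt\ \ge\ c\alpha
$$

for an absolute $c>0$. On it, $v_2\le v_1\le2v_2$ and $\sum_{i\ge3}v_i<0.001$. If $\tau^1,\tau^2$ differ at both $g$ and $g'$, then

$$
|\operatorname{Cov}_{\mathbf z}(\sigma_g,\sigma_{g'})|=\Big|\sum_{i<j}v_iv_j(\tau^i_g-\tau^j_g)(\tau^i_{g'}-\tau^j_{g'})\Big|\ge4v_1v_2-0.004>0.88.
$$

By (14), with probability at least $5c\alpha/32$ over the prior and the training sample,

$$
\mathbb P\big(|R_{\mathbf z}(x_1,x_2)-1|>0.09\ \big|\ \mathbf z,\text{ prior}\big)\ge1/64>\varepsilon.\tag{15}
$$

By Fubini's theorem, some deterministic prior satisfies (15) with at least this probability.

*Lower bound in (ii).* We encode the name of each letter in the order of magnitude of its frequencies. Take $r=\lfloor\tfrac18\log_{16}m\rfloor$ and the prior just constructed. Number the letters $1,\ldots,2r$. In the true law and in each $q^\sigma$, split letter $i$ into $16^i$ equally likely species. This gives a true paintbox and a prior on paintboxes, each with $K\le2m^{1/4}$ atoms. Under $q^\sigma$, each atom of an earlier letter is more than five times as likely as each atom of a later letter.

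Every expected count is at least $\omega m^{3/4}/(2r)$. By Chernoff's bound, with probability $1-o(1/m)$ all counts lie between $1/2$ and $3/2$ times their means. For large $m$, all species are then observed, and counts in earlier letters exceed those in later letters by at least $m^{2/3}$. This remains true after adding up to two test items.

For such samples, the partition probability under $q^\sigma$ is

$$
\sum_f\prod_j(q^\sigma_{f(j)})^{N_j},
$$

summed over permutations $f$ of the $K$ species. All permutations that preserve letters give the same product. Any other permutation reverses the letter order of some pair of species. Swapping their images increases the product by a factor of at least $5^{m^{2/3}}$, and repeated swaps end at a permutation that preserves letters. Since $K!\,5^{-m^{2/3}}\to0$, the sum equals

$$
(1+o(1))\prod_{i=1}^{2r}(16^i)!\ \prod_j(q_j^\sigma)^{N_j},
$$

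uniformly in $\sigma$ and in these samples.

The last product is the likelihood of the letters, multiplied by $16^{-i}$ for each item of letter $i$. Integrate over the prior. It follows that $\hat q(x|\mathbf z)\ge(\tfrac12-o(1))\,p(x|\mathbf z)$, and that $R_{\mathbf z}$ is $1+o(1)$ times its value in the de Finetti model. Hence (15) gives

$$
\mathbb P(\Delta_{2,\varepsilon}>\varepsilon)\ge\frac{5c}{64}\sqrt{\frac rm}-o(1/m),
$$

which has order $\sqrt{\log m/m}$. ∎
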